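# A Sharp Threshold for Estimating Covariations Beyond the Longest Observed Maturity in Finite-Factor Term Structure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realized covariations of difference returns estimate the covariation of forward rates up to the longest observed maturity $M$. We determine when this range can be enlarged, given noise-free prices over $T$ years. We assume that forward curves vanish beyond maturity $M+L$ and are driven, up to a constant drift, by $d$ factors whose fixed loadings are linearly independent on $[0,M]$. The factors form an Itô semimartingale with nondegenerate càdlàg volatility and summable jumps. If $T<(d+1)L$, no estimator is consistent on any larger range of maturities, even for smooth loadings and continuous observation. If $T>(d+1)L$ and the loadings have regularity $\gamma\le 1/2$, the covariation of the entire curve can be estimated at the rate $\Delta_n^\gamma$ known for observed maturities. This rate is optimal.

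## 1. Introduction

We determine when the covariation of forward rates can be estimated at maturities for which no bond is ever quoted. The question arises from the theory of Schroers [14]. That theory is formulated for the entire forward curve, but can be implemented only up to the longest observed maturity.

Let $f_t$ be the forward curve, and let $P_t(x)=\exp(-\int_0^xf_t(y)dy)$ be the price of the zero coupon bond with time to maturity $x$. With $\Delta_n=T/n$, the data are
$$P^n_{i,j}=\log P_{i\Delta_n}(j\Delta_n),\qquad i=0,\dots,n,\quad j=0,\dots,\lfloor M/\Delta_n\rfloor .$$
Forward curves follow
$$df_t=\partial_xf_t\,dt+dX_t\tag{1}$$
for a latent semimartingale $X$ in $L^2(\mathbb R_+)$. By [14], the realized covariation of difference returns estimates $[X,X]$. A truncated version estimates the continuous part $[X^C,X^C]$ at the rate $\Delta_n^\gamma$, where $\gamma\le1/2$ is the regularity of the volatility kernel and the jumps are not too active. For finite $M$, these estimators recover only the restrictions of the kernels to $[0,M]^2$ [14, Remark 3.4].

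It is not obvious that this restriction is necessary. The forward rate with maturity $M$ today had maturity $M+u$ at a date $u$ years ago, and it still carries the shock it received then. Suppose that $X_t=\alpha t+\sigma\cdot Z_t$ for a $d$-dimensional driver $Z$, and that the curve vanishes beyond $M+L$. Then, formally,
$$f_t(M)=\text{const}+\int_{t-L}^t\sigma(M+t-s)\cdot dZ_s,\qquad L\le t\le T,\tag{2}$$
while the shorter maturities reveal $Z$. Equation (2) offers one function on an interval of length $T-L$ to determine $d$ functions on an interval of length $L$. We prove that the threshold suggested by this count is correct for every driver with nondegenerate càdlàg volatility and summable jumps (Assumption 2.2).

* If $T<(d+1)L$, the range $[0,M]$ cannot be enlarged to $[0,M+\epsilon]$ for any $\epsilon>0$ (Theorem 3.1).
* If $T>(d+1)L$ and the loadings are $\gamma$-regular, the estimators of [14] extend to all maturities at the rate $\Delta_n^\gamma$ (Theorem 3.3). No estimator improves this rate uniformly (Proposition 3.5).

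The count alone proves neither statement. Take $d=1$ and the smooth input $dZ_s=e^{-s^2}ds$. The integral in (2) is then analytic in $t$, so its values on any interval determine the loading. For $dZ_s=ds$, no interval does. The threshold comes from the Brownian part of the driver.

Extrapolation of yield curves usually rests on a parametric form of the loadings, as in [5]. We impose none. In discrete time, the count above is familiar from persistency of excitation [15]. Related density conditions occur in sampling theory [11], for vector-valued exponentials [1], and in channel identification with designed inputs [13]. Identification of parametrized analytic systems from one random input is studied in [3]. In our problem the unknowns are functions, and the input is latent and in general not Gaussian.

Even for one Brownian driver, the regression behind (2) is not uniformly well conditioned: Onatski and Kargin [12] show that the smallest eigenvalue of its normalized Gram matrix tends to zero. We show that the poorly conditioned frequencies are rare and compensate for them with weights.

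Section 2 describes the model and Section 3 states the results. Appendix A proves two abstract results on the Fourier coefficients of the driver. Appendix B derives the theorems from them.

### 1.1. Technical preliminaries and notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. We set $x\cdot y=\sum_ax_ay_a$, also for complex vectors, and $h^{\otimes2}=\langle h,\cdot\rangle h$. Further, $\mathcal S(t)h=h(\cdot+t)$, $\Pi_Mh=\mathbb I_{[0,M]}h$ and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The discrete Fourier transform of $x_1,\dots,x_n$ is $\hat x_j=\sum_ix_i\mathrm e(-ij/n)$. We call $[(j-1)\Delta_n,j\Delta_n)$ the $j$-th cell.

## 2. Finite-Factor Bond Market Dynamics

Let $f$ be the mild solution of (1) with
$$X_t=\alpha t+\sigma\cdot Z_t,$$
where $\alpha\in L^2(\mathbb R_+)$ and $\sigma\in L^2(\mathbb R_+;\mathbb R^d)$ are deterministic. Then $[X,X]_t$ has the kernel $\sigma(x)^\top[Z,Z]_t\,\sigma(y)$.

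**Assumption 2.1.** The curves $f_0,\alpha,\sigma$ vanish on $(M+L,\infty)$, and $\int_0^M\sigma\sigma^\top dx=I_d$.

The second condition says that the loadings are linearly independent on the observed maturities. The normalization can be absorbed into $Z$.

**Assumption 2.2.** The driver $Z$ is an Itô semimartingale satisfying Assumption (H-$r$) of [10] with $r=1$, which is the finite-dimensional form of Assumption B.1(1) of [14]. In particular,
$$Z_t=\int_0^tb_sds+\int_0^tv_sdW_s+\sum_{s\le t}(Z_s-Z_{s-}),$$
where $W$ is a $d$-dimensional Brownian motion, $b$ is locally bounded, $v$ is càdlàg and adapted, and the jumps are absolutely summable. Moreover, $\sup_{t\le T}\|v_t^{-1}\|<\infty$ almost surely.

The volatility may depend on $W$ and on the jumps in any adapted way. For rates we need one more condition, which implies Assumption B.2($\gamma$) of [14].

**Assumption 2.3** ($\gamma,K$). We have $\gamma\in(0,1/2]$, $\|\alpha\|\le K$, $\|\sigma\|\le K$ and $\|\mathcal S(u)\sigma-\sigma\|\le Ku^\gamma$ for all $u>0$.

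**Example 2.4** (Heath–Jarrow–Morton models). The choice $Z=W$ and
$$\alpha(x)=\sigma(x)\cdot\int_0^x\sigma(y)dy\tag{3}$$
gives the arbitrage-free Gaussian model of [9]. Any locally bounded market price of risk can be placed in $b$. The Lévy models of [7] with time-homogeneous loadings also have a constant no-arbitrage drift. They satisfy Assumption 2.2 if the Brownian part is nondegenerate and the jumps are summable.

**Example 2.5** (Stochastic volatility). For $\alpha=0$, the process $X$ is a $d$-dimensional semimartingale, possibly with leverage and jumps. This is the arbitrage-free form of futures and energy price curves (cf. [2, Section 2]).

**Remark 2.6** (On the state space). Curves that vanish beyond a fixed horizon are also used in [2]. Adding an unknown constant long rate to all forward rates changes none of our estimators. In effect, Assumption 2.1 therefore says that the curve has reached its long rate at maturity $M+L$.

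## 3. Estimation of Quadratic Covariations Beyond the Longest Maturity

### 3.1. Impossibility below the threshold

Let $q_T$ be the kernel of either $[X,X]_T$ or $[X^C,X^C]_T$. In the next theorem an estimator $\hat q$ may use all prices $(P_t(x))_{t\le T,\,x\le M}$, and even the path of $Z$.

**Theorem 3.1.** *Let $T<(d+1)L$, $\epsilon>0$ and $r\in\mathbb N$. Fix any driver satisfying Assumption 2.2, and let $\alpha$ be either zero or given by (3). There is a probability measure $\pi$ on a $C^r$-bounded set of pairs $\vartheta=(f_0,\sigma)$ satisfying Assumption 2.1 such that*
$$\lim_{\rho\downarrow0}\ \sup_{\hat q}\int\mathbb P_\vartheta\Big[\|\hat q-q_T\|_{L^2([0,M]\times[M,M+\epsilon])}\le\rho\Big]\,\pi(d\vartheta)=0 .$$
*In particular, every sequence of estimators is inconsistent on this strip for $\pi$-almost every $\vartheta$.*

**Remark 3.2.** The obstruction is not a pair of models with the same law. For $Z=W$ and $T>L$, the covariance between $f_T(M)$ and $W$ determines the unobserved loadings by (2). Instead, almost every path of the driver has its own smooth perturbation of $(f_0,\sigma)$ that leaves all observed prices unchanged.

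### 3.2. Convergence rates above the threshold

Put $J=\lfloor M/\Delta_n\rfloor$ and $\lambda=\lceil L/\Delta_n\rceil+2$. Let $Y_{i,j}$ be the average of $f_{i\Delta_n}$ over cell $j$. For $j\le J$ it is observed, since $Y_{i,j}=(P^n_{i,j-1}-P^n_{i,j})/\Delta_n$.

Let $D_i$ be the step function with value $Y_{i,j}-Y_{i-1,j+1}$ on each cell $j<J$, and zero elsewhere. These values are the difference returns of [14] divided by $-\Delta_n$. Their realized covariation is
$$Q_n=\sum_{i=1}^nD_i^{\otimes2}.$$
We extend its eigenfunctions in three steps.

(i) Let $\varphi_1,\dots,\varphi_d$ be the leading orthonormal eigenfunctions of $Q_n$. Form the scores $U_i=(\langle D_i,\varphi_a\rangle)_{a\le d}$ and continue them $n$-periodically.

(ii) For $c_0,\dots,c_{\lambda-1}\in\mathbb R^d$ and $h_1,\dots,h_{\lambda-1}\in\mathbb R$, with all other $h_i$ equal to zero, define the residuals
$$r_i=Y_{i,J}-h_i-\sum_{u=0}^{\lambda-1}c_u\cdot U_{i-u},\qquad i=1,\dots,n .$$
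Choose $(h,c)$ to minimize $\sum_{j=1}^{n-1}\omega_j|\hat r_j|^2$. The weights $\omega_j$ are specified in Appendix B.2. They depend only on the scores and on $d,L,T$.

(iii) Let $\tilde\varphi_a$ equal $\varphi_a$ on the cells $j<J$, the coefficient $c_{u,a}$ on cell $J+u$, and zero elsewhere. Define
$$\mathcal E_n=\sum_{a=1}^d\langle\varphi_a,\cdot\rangle\,\tilde\varphi_a .$$

**Theorem 3.3.** *Let $T>(d+1)L$ and let Assumptions 2.1–2.3 hold. Then $\|\mathcal E_n\|=\mathcal O_p(1)$ and $\max_a\|\mathcal E_n\sigma_a-\sigma_a\|=\mathcal O_p(\Delta_n^\gamma)$. Moreover, as operators on all of $L^2(\mathbb R_+)$,*
$$\|\mathcal E_nQ_n\mathcal E_n^*-[X,X]_T\|_{\rm HS}=\mathcal O_p(\Delta_n^\gamma).$$
*For a fixed driver, these bounds are uniform over all $(f_0,\alpha,\sigma)$ satisfying the assumptions with given $\gamma$ and $K$.*

The operators $[X,X]_t$ and $[X^C,X^C]_t$ have kernels of the form $\sigma(x)^\top C\sigma(y)$, and $\mathcal E_n=\mathcal E_n\Pi_M$. Hence any estimator for the observed maturities can be extended.

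**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $V$ be $[X,X]_t$ or $[X^C,X^C]_t$ for some $t\le T$. If $\|V_n-\Pi_MV\Pi_M\|_{\rm HS}=\mathcal O_p(a_n)$, then*
$$\|\mathcal E_nV_n\mathcal E_n^*-V\|_{\rm HS}=\mathcal O_p(a_n+\Delta_n^\gamma).$$

This applies to the truncated estimator of [14, Theorem 3.6]. The exponent $\gamma$ is noted in [14, Appendix B.2] to be sharp for that estimator. It is in fact sharp for all estimators.

**Proposition 3.5.** *Let $Z=W$ and let $\alpha$ be given by (3). For $K$ large enough there is $c>0$ with the following property. For all large $n$, there are two models satisfying Assumptions 2.1 and 2.3 under which $(P^n_{i,j})$ has the same law, while their kernels $q_T$ differ by at least $c\Delta_n^\gamma$ in $L^2([0,M]^2)$.*

### 3.3. Practical considerations

The longest horizon that the data can resolve is $M+T/(d+1)$, so each additional factor shortens it. The sample of [14] has $T=33$ and $M=10$. In an exact three-factor model the horizon would be $18.25$ years. With the $14$ factors reported there as explaining 99% of the long-run variation, it would be $12.2$ years.

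The number $d$ need not be known. By (12) below, it equals the number of eigenvalues of $Q_n$ above $1/\log n$ with probability tending to one. The constants in our weights serve the proof and are not tuned for finite samples.

Linear independence on $[0,M]$ cannot be dropped. Add an independent Brownian driver $W'$ with loading $\kappa(\cdot-M)$, where $\kappa$ is supported in $[0,L]$, together with its drift (3), and start this component in its stationary law. Its contribution to $f_t(x)$ for $x\le M$ is
$$\tfrac12\Big(\int\kappa\Big)^2+\int_{\mathbb R}\kappa(x+t-M-s)\,dW'_s .$$
This field has the same law for $\kappa$ and $\kappa(L-\cdot)$, whatever $T$ is.

Three cases remain open: the critical span $T=(d+1)L$, noisy prices, and time-varying drifts outside the span of the loadings. The last case means that Theorem 3.3 does not in general cover the convexity drift of an interest rate model with stochastic volatility.

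## Appendix A. Fourier Coefficients of the Driver

We rescale time and maturity so that $T=1$, and put $m=d+1$. A function on $\mathbb R$ has *spectrum* in an interval if it equals $\int\mathrm e(-uz)\mu(du)$ for a finite, possibly vector-valued, measure $\mu$ on that interval. Spectra add under multiplication.

Fix $\delta\in(0,1)$, to be chosen in each application, and set
$$C_1=3\log(3e/\delta),\qquad B=\lceil e^{3C_1+5}\rceil .$$
The integer $k_0$ is sufficiently large, depending only on $d$ and $\delta$.

### A.1. Regular windows

For a sequence $\xi=(\xi_i)_{i\in\mathbb Z}$ in $\mathbb C^d$, put $\xi_{i,0}=1$ and $\ell_i(x)=\sum_{a=0}^d\xi_{i,a}x_a$ for $x\in\mathbb C^m$. For $j\in\mathbb Z$ and $k\in\mathbb N$, let
$$R=2mBk,\qquad I=I_{j,k}=\{j-R/2+1,\dots,j+R/2\}.$$
Let $\mathcal V$ be the $R$-dimensional space of functions
$$p(z)=R^{-1/2}\sum_{0\le l<R/m}c_l\,\mathrm e(-lz/R),\qquad c_l\in\mathbb C^m,$$
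with $\|p\|^2=\sum_l|c_l|^2=\sum_{i\in I}|p(i)|^2$. Then $\sup_{\mathbb R}|p|\le\|p\|$. The map $p\mapsto(\ell_i(p(i)))_{i\in I}$ has the square matrix
$$A_I(\xi)=\big(R^{-1/2}\xi_{i,a}\,\mathrm e(-il/R)\big)_{i,(a,l)} .$$

Let $\nu(A,t)$ be the number of singular values of $A$ below $t$. We call $(j,k)$ *regular for $\xi$* if
$$\nu(A_I(\xi),e^{-k})\le k\qquad\text{and}\qquad\max_{i\in I}|\xi_i|\le e^k .$$
Any matrix $E$ is the sum of a matrix of norm at most $t$ and one of rank at most $\|E\|_{\rm HS}^2/t^2$. Hence
$$\nu(A_I(\xi),t)\le\nu(A_I(\xi'),2t)+t^{-2}\sum_{i\in I}|\xi_i-\xi_i'|^2 .\tag{4}$$

Put $\chi_i(s)=\mathrm e(-i\lceil ns\rceil/n)$ for finite $n$, and $\chi_i(s)=\mathrm e(-is)$ for $n=\infty$. We always assume $R\le n$, so that $(\chi_i)_{i\in I}$ is orthonormal in $L^2[0,1]$. We count small singular values through a determinant, a device familiar from [6].

**Lemma A.1.** *Let $\zeta_i=\int_0^1\chi_idW$. There is $C=C(d)$ such that, for every deterministic sequence $z$ and every $c\in(0,1]$,*
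$$\mathbb E|\det A_I(c\zeta+z)|^{-1/4}\le(C/c)^R .$$

*Proof.* Expand $\det A_I(\xi)$ along the $m$ column blocks. Each partition of $I$ into sets $I_0,\dots,I_d$ of size $R/m$ contributes its own monomial $\prod_{a\ge1}\prod_{i\in I_a}\xi_{i,a}$, of degree $dR/m$. For the partition into residue classes modulo $m$, each block is $m^{-1/2}$ times a unitary matrix. The coefficient of this monomial therefore has modulus $m^{-R/2}$. A shift does not change terms of top degree, so the same monomial in $\zeta$ has a coefficient of modulus $c^{dR/m}m^{-R/2}$ in $\det A_I(c\zeta+z)$.

The vectors $\zeta_i$, $i\in I$, split into independent groups. Each group is a real standard Gaussian vector, a complex one, or a complex one together with its conjugate. The determinant is affine in each $\zeta_i$. Thus it has degree at most two in each group, and its monomials in that group are linearly independent random variables.

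By Carbery and Wright [4], a nonzero real polynomial $P$ of degree at most two in a Gaussian vector satisfies $\mathbb P[|P|\le x(\mathbb EP^2)^{1/2}]\le Cx^{1/2}$. Apply this to the real or imaginary part and use the equivalence of norms in finite dimensions. For a complex polynomial $P$ in one group, we get $\mathbb E|P|^{-1/4}\le C|a|^{-1/4}$ for each of its coefficients $a$. Now integrate out the at most $R$ groups one at a time, each time keeping the coefficient that belongs to the chosen monomial. ∎

**Lemma A.2.** *Let Assumption 2.2 hold, let $\xi_i=\int_0^1\chi_idZ$, and let $\theta,\epsilon>0$. There are $t_0>0$, $k_1\in\mathbb N$ and an event $\Omega_0$ with $\mathbb P[\Omega_0]\ge1-\epsilon$ such that the events*
$$\mathcal B_{j,k}=\{\nu(A_I(\xi),t_0)>k/2\}\cup\{\max_{i\in I}|\xi_i|>k\}$$
*satisfy $\mathbb P[\Omega_0\cap\mathcal B_{j,k}]\le e^{-\theta k}$ for all $j$, all $k\ge k_1$ and all $n\in[R,\infty]$. On $\Omega_0$, the volatility and the total variation of drift and jumps are bounded by a constant.*

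*Proof.* Choose $K_1\ge1$ so that, with probability at least $1-\epsilon/2$,
$$\int_0^1|b_s|^2ds,\qquad\sum_{s\le1}|Z_s-Z_{s-}|,\qquad\sup_s\|v_s\|,\qquad\sup_s\|v_s^{-1}\|$$
are all at most $K_1$. Constants $\Lambda\ge1$, $t_0<1/2$ and $\eta<1$ will be fixed below, in this order.

Put $\tau_0=0$ and $\tau_{l+1}=\inf\{s>\tau_l:\|v_s-v_{\tau_l}\|>\eta\}$. Choose $N$ so that, with probability at least $1-\epsilon/2$, we have $\tau_N>1$ and all but the $N$ largest jumps have total size at most $\eta$. Let $\Omega_0$ be the intersection of the two events. Below, $R$ is large in terms of all these constants.

*Step 1: approximation from a small set.* Fix a finite $\eta$-net in the compact set of matrices with $\|v\|,\|v^{-1}\|\le K_1$. Round each $\tau_l$ up to a multiple $\tau_l'$ of $R^{-2}$. On $(\tau'_l,\tau'_{l+1}]$, let $w$ be the net point nearest to $v_{\tau_l}$. Then $w$ is predictable. On $\Omega_0$ we have $\|v-w\|\le2\eta$ outside a time set of measure at most $NR^{-2}$.

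The contribution of the $N$ largest jumps to $\xi_i$ has the form $\sum_{l\le N}a_l\mathrm e(-(i-j)x_l)$, with $a_l\in\mathbb C^d$, $|a_l|\le K_1$ and $x_l\in[0,1]$. Round $a_l$ and $x_l$ to the grid of mesh $R^{-2}$ and call the result $z_i$. The rounding error is at most $\eta$ on $I$. Set
$$\xi_i'=\int_0^1\chi_iw\,dW+z_i .$$
On $\Omega_0$, the pair $(w,z)$ lies in a deterministic set whose size is polynomial in $R$, hence at most $2^R$.

*Step 2: the determinant.* For each deterministic pair in this set, $\int w\,dW$ has the law of
$$K_1^{-1}W'+\int(ww^\top-K_1^{-2}I_d)^{1/2}dW''$$
for independent Brownian motions $W',W''$. Apply Lemma A.1 conditionally on $W''$. Integrals of step functions are defined pathwise, so we may take a union bound over the pairs. It follows that on $\Omega_0$, outside an event of probability $(2CK_1)^Re^{-\Lambda R/4}$,
$$|\det A_I(\xi')|\ge e^{-\Lambda R}.\tag{5}$$

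*Step 3: the approximation error.* Let $G$ be a continuous local martingale in $\mathbb R^q$ with $G_0=0$, and suppose that $\langle G\rangle_1\le s^2I_q$ on $\Omega_0$. Then $\mathbb E[\mathbb I_{\Omega_0}\exp(u\cdot G_1-s^2|u|^2/2)]\le1$ for all $u$. Averaging over $u\sim\mathcal N(0,s^{-2}I_q)$ gives
$$\mathbb P[\Omega_0,\ |G_1|^2>\Lambda s^2R]\le2^{q/2}e^{-\Lambda R/4}.$$
We apply this with $q=2dR$ to the real and imaginary parts of $(\int\chi_iw\,dW)_{i\in I}$ and of $(\int\chi_i(v-w)dW)_{i\in I}$. A linear combination of the $\chi_i$ with a unit coefficient vector has $L^2$ norm one and supremum at most $\sqrt R$. We may therefore take $s^2=K_1^2$ in the first case, and $s^2=5\eta^2\ge4\eta^2+4K_1^2N/R$ in the second.

By Bessel's inequality, the drift coefficients have a sum of squares at most $K_1$. Hence on $\Omega_0$, outside an event of probability $2^{dR+1}e^{-\Lambda R/4}$,
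$$\sum_{i\in I}(1+|\xi_i'|^2)\le C\Lambda K_1^2R,\qquad\sum_{i\in I}|\xi_i-\xi_i'|^2\le C\Lambda\eta^2R,\tag{6}$$
with an absolute constant $C$.

*Step 4: choice of constants.* Choose $\Lambda=\Lambda(\theta,K_1,d)$ so that the exceptional probabilities sum to at most $e^{-\theta R}$. Since $\log x\le x^2$, (5) and (6) give
$$-\Lambda R\le\nu(A_I(\xi'),2t_0)\log(2t_0)+C\Lambda K_1^2R .$$
Together with (4), this yields
$$\nu(A_I(\xi),t_0)\le C\Lambda R\Big(\frac{K_1^2}{\log(1/(2t_0))}+\frac{\eta^2}{t_0^2}\Big).$$
Choose $t_0$ and then $\eta$ to make the right side at most $R/(4mB)=k/2$. Finally, (6) gives $\max_I|\xi_i|=\mathcal O(\sqrt R)\le k$ for large $k$. ∎

### A.2. Two deterministic lemmas

**Lemma A.3.** *Let $(j,k)$ be regular and $k\ge k_0$. There are sets $E,E'\subset I$, each with at most $k$ points, such that:*

*(a) $\|p\|\le e^{2k}\big(|A_Ip|+\sum_{i\in E}|p(i)|\big)$ for all $p\in\mathcal V$;*

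*(b) for each $l\in I\setminus E'$ there is $p_l\in\mathcal V$ with $\|p_l\|\le e^{2k}$ and $\ell_i(p_l(i))=\delta_{il}$ for all $i\in I\setminus E'$.*

*Proof.* We use the maximal volume principle (cf. [8]). Take a basis matrix of a $\nu$-dimensional subspace of a coordinate space, and choose $\nu$ rows whose minor has maximal modulus. By Cramer's rule, every coordinate is, on this subspace, a combination of the chosen coordinates with coefficients of modulus at most one.

(a) Apply this to the span of the right singular vectors with singular values below $e^{-k}$, using the components of $(p(i))_{i\in I}$ as coordinates. Let $E$ be the set of sites of the chosen coordinates. Write $p=p'+p''$, with $p'$ in the span and $p''$ orthogonal to it. Then
$$\|p''\|\le e^k|A_Ip|,\qquad\|p'\|\le\sqrt{mR}\Big(\sqrt m\sum_{i\in E}|p(i)|+\sqrt k\,\|p''\|\Big).$$

(b) Apply the principle to the corresponding left singular vectors, and let $E'$ be the chosen coordinates. For $l\notin E'$ we obtain a vector that is orthogonal to their span, equals $(\delta_{il})_i$ off $E'$, and has norm at most $\sqrt{1+k}$. It has a preimage of norm at most $e^k\sqrt{1+k}$. ∎

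**Lemma A.4.** *Let $z_0\in\frac12\mathbb Z$, and let $E\subset\mathbb Z\setminus\{z_0\}$ have at most $2k$ points. There is a function $g=g_{z_0,E}$ with spectrum in $[0,\delta]$ such that $g(z_0)=1$, $g=0$ on $E$, and*
$$|g(z_0+x)|\le e^{C_1k}\min(1,k/|x|)^k,\qquad x\in\mathbb R.$$

*Proof.* Take
$$g(z_0+x)=\mathrm e(-\delta x/2)\Big(\frac{\sin(\pi\delta x/3k)}{\pi\delta x/3k}\Big)^{3k}\prod_{b\in E}\Big(1+\frac{x}{z_0-b}\Big).$$
The first two factors have spectrum in $[0,\delta]$, and the polynomial does not enlarge it. Put $u=\max(1,\pi\delta|x|/3k)$. The $s$-th nearest point of $E$ is at distance at least $s/4$ from $z_0$. The polynomial is therefore bounded by
$$\prod_{s\le2k}(1+4|x|/s)\le\frac{(6ku/\delta)^{2k}}{(2k)!}\le(3eu/\delta)^{2k}.$$
The sine factor is at most $u^{-3k}$, and $u\ge\delta\max(1,|x|/k)$. ∎

We will also use that, for $k\ge q+2$,
$$\sum_{x\in\frac12\mathbb Z,\ |x|\ge Bk}|x|^q(k/|x|)^k\le(Bk)^qB^{-k}\sum_{x\in\frac12\mathbb Z,\ |x|\ge Bk}(Bk/x)^2\le6(Bk)^{q+1}B^{-k}.\tag{7}$$

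### A.3. Stability above and null vectors below the threshold

**Proposition A.5.** *Let $\xi$ be $n$-periodic. Suppose that for each $j=1,\dots,n$ a pair $(j,k_j)$ is regular, where $k_j\ge k_0$ and $2mBk_j\le n$. Put*
$$\omega_i=\sum_{j:\ i\in I_{j,k_j}+n\mathbb Z}e^{(2C_1+4)k_j}.\tag{8}$$
*Then every $n$-periodic $F:\mathbb R\to\mathbb C^m$ with spectrum in $[0,1/m-2\delta]$ satisfies*
$$\sum_{j=1}^n|F(j)|^2\le4\sum_{i=1}^{n-1}\omega_i|\ell_i(F(i))|^2 .$$

*Proof.* Fix $j$ and write $k=k_j$, $z_0=j+1/2$. Take $E$ from Lemma A.3 and put $g=g_{z_0,E\cup(I\cap n\mathbb Z)}$. The product $gF$ has spectrum in $[0,1/m-\delta]$. By Poisson summation,
$$p(z)=\sum_{s\in\mathbb Z}(gF)(z+sR)$$
belongs to $\mathcal V$. Define
$$\varrho=\sum_{x\in\frac12\mathbb Z,\ |x|\ge Bk}|(gF)(z_0+x)|,\qquad y_j^2=\sum_{i\in I\setminus n\mathbb Z}|\ell_i(F(i))|^2 .$$
Then $|p(z_0)-F(z_0)|\le\varrho$ and $\sum_{i\in I}|p(i)-(gF)(i)|\le\varrho$. Consequently $\sum_{i\in E}|p(i)|\le\varrho$ and $|A_Ip|\le e^{C_1k}y_j+2e^k\varrho$. Lemma A.3(a) gives
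$$|F(z_0)|\le e^{(C_1+2)k}y_j+e^{4k}\varrho\le e^{(C_1+2)k_j}y_j+\sum_{x\in\frac12\mathbb Z}\beta(x)|F(z_0+x)|,$$
where
$$\beta(x)=\sum_{k\ge k_0}e^{(C_1+4)k}(k/|x|)^k\,\mathbb I_{|x|\ge Bk}.$$
By (7) and the choice of $B$, we have $\sum_x\beta(x)\le1/2$ for $k_0$ large. By Parseval's identity, $\sum_{j=1}^n|F(j+x)|^2$ does not depend on $x$. Take the $\ell^2$ norm in $j$ and absorb the last term into the left side. ∎

**Proposition A.6.** *Let Assumption 2.2 hold, and let $1/m<L<1$, $\epsilon>0$ and $r\in\mathbb N$. Almost surely there is $\eta\in C^r(\mathbb R;\mathbb R^d)$, supported in $[0,L]$ and not identically zero on $[0,\epsilon]$, such that $\int\eta=0$ and*
$$\int_0^1\eta(t-s)\cdot dZ_s=0\qquad\text{for all }t\in[L,1].$$
*The integral is defined pathwise by partial integration.*

*Proof.* Take $\delta=\min\{(L-1/m)/6,\epsilon/2\}$ and $n=\infty$. Write $\langle x\rangle=1+|x|$, and let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb C^m$. By Lemma A.2 with $\theta=2$ and the Borel–Cantelli lemma, almost surely $(j,k)$ with $k=\lceil\log|j|\rceil$ is regular for all large $|j|$. Fix such a path. Then $\|\ell_i\|\le C\langle i\rangle$ for all $i$.

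*Step 1: interpolation on one window.* Fix $j$ with $|j|$ large, and take $E'$ and $p_l$ from Lemma A.3(b). For $l\in I\setminus E'$, the function $\Psi_l=g_{l,E'}\,p_l$ satisfies $\ell_i(\Psi_l(i))=\delta_{il}$ for all $i\in I$. If $j\in E'$, put $g=g_{j,E'\setminus\{j\}}$ and
$$\Psi_j=g\,\mathbf e_0-\sum_{l\in I\setminus E'}g(l)\Psi_l .$$
This has the same property, because $\ell_i(\mathbf e_0)=1$. In either case, define
$$G_j(z)=\mathrm e(-3\delta(z-j))\,g_{j,\emptyset}(z)\,\Psi_j(z).$$
It has spectrum in $[3\delta,1/m+5\delta]$ and satisfies
$$\ell_i(G_j(i))=\delta_{ij}\quad(i\in I_{j,k}),\qquad|G_j(j+x)|\le e^{(3C_1+3)k}\min(1,k/|x|)^k.\tag{9}$$

*Step 2: interpolation at all large frequencies.* Let $q=r+3C_1+7$ and $V_{ij}=\ell_i(G_j(i))-\delta_{ij}$. We have $\langle i\rangle\le\langle j\rangle\langle i-j\rangle$ and $\langle j\rangle\le2e^k$. Hence (7) and (9) give
$$\sum_i|V_{ij}|\langle i\rangle^q\le C\langle j\rangle^q\,e^{(3C_1+4)k}(Bk)^{q+2}B^{-k}\le\tfrac12\langle j\rangle^q$$
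for $|j|>j_0$, if $j_0$ is large. So $\mathrm{Id}+V$ is invertible on the space of sequences $(c_j)_{|j|>j_0}$ with $\sum|c_j|\langle j\rangle^q<\infty$.

Let $F^0$ be $\mathbf e_1$ times a nonzero Schwartz function with spectrum in $[0,\delta]$. Solve
$$(\mathrm{Id}+V)c=-\big(\ell_i(F^0(i))\big)_{|i|>j_0}$$
and put $F^1=\sum_jc_jG_j$. By (9), $\sup_z\langle z\rangle^{r+3}|G_j(z)|\le C\langle j\rangle^q$. Hence the series converges in $L^1$, its sum is $\mathcal O(\langle z\rangle^{-r-3})$, and its spectrum lies in $[3\delta,1/m+5\delta]$.

*Step 3: conclusion.* Lemma A.4 provides a bounded function $g\ne0$ with spectrum in $[0,\delta]$ that vanishes at the integers $|i|\le j_0$. Then $F=g\,(F^0+F^1)$ satisfies $\ell_i(F(i))=0$ for all $i\in\mathbb Z$.

We have $F(z)=\int\phi(u)\mathrm e(-uz)du$ for some $\phi=(\phi_0,\dots,\phi_d)\in C^{r+1}$ supported in $[0,L]$. The nonzero function $gF^0$ has spectrum in $[0,2\delta]$, and $gF^1$ has spectrum in $[3\delta,L]$. So $\phi_1$ is not identically zero on $[0,\epsilon]$.

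On $[L-1,1]$, the function $\phi$ agrees with its periodization $\sum_iF(i)\mathrm e(iu)$, which converges in $C^1$. Therefore, for $t\in[L,1]$,
$$\sum_{a=1}^d\int_0^1\phi_a(t-s)dZ^a_s=\sum_i\sum_{a=1}^d\xi_{i,a}F_a(i)\mathrm e(it)=-\sum_iF_0(i)\mathrm e(it)=-\phi_0(t)=0 .$$
This identity is preserved by taking real or imaginary parts and by differentiation. Choose a part of $(\phi_1,\dots,\phi_d)$ that is nonzero on $[0,\epsilon]$, and let $\eta$ be its derivative. ∎

## Appendix B. Proofs of Section 3

We keep $T=1$ and write $\Delta=1/n$.

### B.1. Proof of Theorem 3.1

Decreasing $L$ only shrinks the model class, so we may assume $1/m<L<1$. Fix $\sigma^0\in C_c^\infty((0,M);\mathbb R^d)$ with orthonormal components. Let $\mathcal G$ be the Hilbert space of pairs $(\kappa_0,\kappa)$ in the Sobolev space $H^{r+2}(\mathbb R;\mathbb R\times\mathbb R^d)$ that are supported in $[0,L]$ and have $\int\kappa=0$. To such a pair we assign
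$$\sigma=\sigma^0+\kappa(\cdot-M),\qquad f_0(x)=\kappa_0(x-M)-\int_M^{\max(x,M)}\alpha(y)dy .$$
Under (3), $\alpha$ is the derivative of $\frac12|\int_0^x\sigma|^2$, so $\int_M^{M+L}\alpha=0$. Thus Assumption 2.1 holds for both choices of $\alpha$. For $x\le M$ and $t\le1$,
$$f_t(x)=\int_x^{\min(x+t,M)}\alpha(u)du+\int_0^t\sigma^0(x+t-s)\cdot dZ_s+y(x+t-M),$$
where
$$y(u)=\kappa_0(u)+\int_0^1\kappa(u-s)\cdot dZ_s,\qquad u\le1 .$$
The first two terms do not depend on $(\kappa_0,\kappa)$. Every estimator is therefore a function of $(Z,y)$, and $y$ is linear in $(\kappa_0,\kappa)$.

Let $s(Z)$ be the maximum of $\|\eta\|_{L^2[0,\epsilon]}$ over all $(\eta_0,\eta)$ in the unit ball of $\mathcal G$ that produce $y=0$. This ball is compact in $C^1$. So the maximum is attained, and it is an upper semicontinuous function of $Z\in L^1[0,1]$.

Take $\eta\in C^{r+3}$ from Proposition A.6. Put $\eta_0(u)=-\int_0^1\eta(u-s)\cdot dZ_s$ for $u\le1$, and $\eta_0(u)=0$ for $u>1$. Then $(\eta_0,\eta)\in\mathcal G$ produces $y=0$. Hence $s(Z)>0$ almost surely.

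The embedding of $\mathcal G$ into $H^{r+1}\subset C^r$ is Hilbert–Schmidt. So there is a centered Gaussian measure on $H^{r+1}$ with Cameron–Martin space $\mathcal G$. Draw $(\kappa_0,\kappa)$ from it, independently of $Z$.

Let $C_Z$ be $[Z,Z]_1$ or its continuous part, according to the choice of $q_T$. This matrix is invertible and is a function of $Z$. Given an estimator $\hat q$, set
$$\hat\kappa(u)=C_Z^{-1}\int_0^M\sigma^0(x)\hat q(x,M+u)dx .$$
By Bessel's inequality, the event in the theorem implies $\|\hat\kappa-\kappa\|_{L^2[0,\epsilon]}\le\rho\|C_Z^{-1}\|$.

Condition on $Z$, and let $(\eta_0,\eta)$ attain $s(Z)$. The parameter is the sum of $\zeta\,(\eta_0,\eta)$, with $\zeta$ standard normal, and an independent remainder. The data depend only on the remainder. Given the remainder, the last inequality confines $\zeta$ to an interval of length at most $2\rho\|C_Z^{-1}\|/s(Z)$. The probability of the event is thus at most
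$$\mathbb E\min\{1,\rho\|C_Z^{-1}\|/s(Z)\},$$
which tends to zero as $\rho\downarrow0$ and does not depend on $\hat q$.

Let $\pi$ be the law of $(f_0,\sigma)$ under the Gaussian measure conditioned on the unit ball of $H^{r+1}$. This ball has positive mass, so conditioning changes the bound only by a constant factor.

Finally, let a sequence of estimators be given. By Fatou's lemma, the $\pi$-mass of its set of consistency is at most the supremum in the theorem, for every $\rho>0$. Hence this mass is zero. ∎

### B.2. Proof of Theorem 3.3

Take $\delta=(1/m-L)/3$ and $k_*=\lceil\log n\rceil$. Let $k_j$ be the least $k\in[k_0,k_*]$ for which $(j,k)$ is regular for the transformed scores $(\hat U_i)$, and put $k_j=k_*$ if there is none. The weights of the estimator are given by (8). For the finitely many $n$ with $k_*<k_0$ or $2mBk_*>n$, take unit weights.

Apply Lemma A.2 with $\theta=4C_1+10$. Since $\epsilon$ is arbitrary, it suffices to prove all bounds on $\Omega_0$. For deterministic $\phi$ with Hilbert space valued components and $q\ge2$, the Burkholder–Davis–Gundy inequality and the bounds on $\Omega_0$ give
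$$\mathbb E\Big[\mathbb I_{\Omega_0}\Big\|\int_0^1\phi(s)\cdot dZ_s\Big\|^q\Big]^{1/q}\le C_q\sup_s\|\phi(s)\|.\tag{10}$$

*Step 1: discretization.* Let $\mathcal P_h$ average over consecutive intervals of length $h$. Writing the variance on each interval as a double integral gives
$$\|\mathcal P_h\sigma-\sigma\|^2\le h^{-1}\int_0^h\|\mathcal S(u)\sigma-\sigma\|^2du\le K^2h^{2\gamma}.$$
Put $\bar\sigma=\Delta^{-1}\int_0^\Delta\mathcal P_\Delta\mathcal S(u)\sigma\,du$, and define $\bar\alpha$ likewise. For $s\in((i-1)\Delta,i\Delta]$, put $\rho(s)=\mathcal P_\Delta\mathcal S(i\Delta-s)\sigma-\bar\sigma$. Then $\|\bar\sigma-\sigma\|\le2K\Delta^\gamma$ and $\|\rho(s)\|\le K\Delta^\gamma$. With $\Delta_iZ=Z_{i\Delta}-Z_{(i-1)\Delta}$,
$$\mathcal P_\Delta\big(f_{i\Delta}-\mathcal S(\Delta)f_{(i-1)\Delta}\big)=\Delta\bar\alpha+\bar\sigma\cdot\Delta_iZ+\varepsilon_i,\qquad\varepsilon_i=\int_{(i-1)\Delta}^{i\Delta}\rho(s)\cdot dZ_s.\tag{11}$$
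The Itô isometry and the bound on the total variation give $\sum_i\|\varepsilon_i\|^2=\mathcal O_p(\Delta^{2\gamma})$.

For a step function $\phi$, write $\phi[j]$ for its value on cell $j$, and put
$$\phi_j^\sharp=\sum_{u=0}^{\lambda-1}\phi[J+u]\,\mathrm e(-uj/n).$$
Parseval's identity gives $\sum_{j=1}^n|\phi_j^\sharp|^2\le n^2\|\phi\|^2$. The function $\rho$ is $\Delta$-periodic. On each period it is absolutely continuous with mean zero, and
$$\int_0^\Delta\|\rho'(s)\|^2ds=\Delta^{-1}\|\mathcal S(\Delta)\sigma-\sigma\|^2 .$$
Therefore
$$\sum_j\sup_s|\rho(s)^\sharp_j|^2\le\Delta\sum_j\int_0^\Delta|\rho'(s)_j^\sharp|^2ds\le K^2n^2\Delta^{2\gamma}.$$

*Step 2: principal components.* Define $\Theta:\mathbb R^d\to L^2(\mathbb R_+)$ by $\Theta x=\mathbb I_{[0,(J-1)\Delta)}\,\bar\sigma\cdot x$. Approximating $\sigma$ by $\mathcal P_{\sqrt\Delta}\sigma$, which is bounded by $K\Delta^{-1/4}$, shows that $\int_{M-2\Delta}^M|\sigma|^2=\mathcal O(\Delta^\gamma)$. Hence $\Theta^*\Theta=I_d+\mathcal O(\Delta^\gamma)$.

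The curve $D_i$ is the restriction of (11) to the cells $j<J$. By the Cauchy–Schwarz inequality,
$$\|Q_n-\Theta C_n\Theta^*\|_{\rm HS}=\mathcal O_p(\Delta^\gamma),\qquad C_n=\sum_i\Delta_iZ\,\Delta_iZ^\top.\tag{12}$$
Moreover, $C_n=[Z,Z]_1+\mathcal O_p(\Delta^{1/2})$ by [10, Theorem 5.4.2], and $[Z,Z]_1$ is invertible.

Let $\Phi x=\sum_ax_a\varphi_a$, $\tilde\Phi x=\sum_ax_a\tilde\varphi_a$ and $\Gamma=\Phi^*\Theta$. By (12), the $(d+1)$-st eigenvalue of $Q_n$ is $\mathcal O_p(\Delta^\gamma)$. Hence $(\mathrm{Id}-\Phi\Phi^*)\Theta C_n\Theta^*=\mathcal O_p(\Delta^\gamma)$. Multiplying on the right by $\Theta(\Theta^*\Theta)^{-1}C_n^{-1}$ gives
$$\|\Theta-\Phi\Gamma\|=\mathcal O_p(\Delta^\gamma).\tag{13}$$
It follows that $\Gamma=O+\mathcal O_p(\Delta^\gamma)$ for a random orthogonal matrix $O$.

*Step 3: the weights.* Let $\xi_j=\int_0^1\chi_jdZ$. By (11),
$$\hat U_j=\Gamma\xi_j+\Phi^*\hat\varepsilon_j+\mathbb I_{j\in n\mathbb Z}\,\Phi^*\bar\alpha,\qquad\hat\varepsilon_j=\int_0^1\chi_j\rho\cdot dZ .$$
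Inequality (10) with large $q$ gives $\max_j\|\hat\varepsilon_j\|=\mathcal O_p(\Delta^{\gamma/2})$. Outside an event of probability at most $ne^{-\theta k_*}$, none of the events $\mathcal B_{j,k_*}$ occurs, and then $\max_j|\xi_j|\le k_*$. After discarding events of vanishing probability, we may therefore assume that
$$\sum_{i\in I_{j,k}}|\hat U_i-O\xi_i|^2\le K^2+1\qquad\text{for all }j\text{ and all }k\le k_* .$$

The matrices $A_I(O\xi)$ and $A_I(\xi)$ have the same singular values. By (4) with $t=t_0/2$, there is a constant $k_2\ge\max(k_0,k_1)$ such that, for $k_2\le k\le k_*$, the pair $(j,k)$ is regular for $(\hat U_i)$ whenever $\mathcal B_{j,k}$ fails. In particular, Proposition A.5 applies to $(\hat U_i)$.

Let $k_j'$ be the least $k\in[k_2,k_*]$ for which $\mathcal B_{j,k}$ fails, or $k_*$ if there is none. Define $\omega_i'$ by (8) with $k_j'$ in place of $k_j$. Then $\omega_i\le\omega_i'$ on the retained event. By Minkowski's inequality and Lemma A.2,
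$$\mathbb E[\mathbb I_{\Omega_0}(\omega_i')^2]^{1/2}\le C+\sum_{k>k_2}2mBk\,e^{(2C_1+4)k}e^{-\theta(k-1)/2}\le C',\tag{14}$$
uniformly in $i$ and $n$.

*Step 4: the regression.* The left side of (11) equals $Y_{i,j}-Y_{i-1,j+1}$ on cell $j$, and $Y_{i,J+\lambda}=0$ for all $i$. Telescoping gives, for $\lambda\le i\le n$,
$$Y_{i,J}=\text{const}+\sum_{u=0}^{\lambda-1}\big(\bar\sigma[J+u]\cdot\Delta_{i-u}Z+\varepsilon_{i-u}[J+u]\big).$$
Put $c_u^\circ=(\Gamma^\top)^{-1}\bar\sigma[J+u]$. For these coefficients and $\lambda\le i\le n$, the residuals are
$$r_i^\circ=\text{const}+\sum_{u=0}^{\lambda-1}\big(\varepsilon_{i-u}[J+u]-\bar\sigma[J+u]\cdot\Gamma^{-1}\Phi^*\varepsilon_{i-u}\big).$$
Choose $h^\circ$ so that this also holds for $i<\lambda$, with indices modulo $n$. For $1\le j<n$ we then have
$$\hat r_j^\circ=\int_0^1\chi_j(s)\rho(s)^\sharp_j\cdot dZ_s-\bar\sigma_j^\sharp\cdot\Gamma^{-1}\Phi^*\hat\varepsilon_j .$$
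By the Cauchy–Schwarz inequality, (14), (10) with $q=4$ and Step 1,
$$\mathbb E\Big[\mathbb I_{\Omega_0}\sum_j\omega_j'\Big(\Big|\int_0^1\chi_j\rho^\sharp_j\cdot dZ\Big|^2+|\bar\sigma^\sharp_j|^2\|\hat\varepsilon_j\|^2\Big)\Big]\le Cn^2\Delta^{2\gamma}.$$
Since $\|\Gamma^{-1}\|=\mathcal O_p(1)$, it follows that $\sum_{j=1}^{n-1}\omega_j|\hat r_j^\circ|^2=\mathcal O_p(n^2\Delta^{2\gamma})$.

Let $(h,c)$ be the minimizer, with residuals $r$, and put
$$F(z)=\sum_{u=0}^{\lambda-1}(h_u-h_u^\circ,\ c_u-c_u^\circ)\,\mathrm e(-uz/n).$$
For large $n$ its spectrum lies in $[0,L+\delta]=[0,1/m-2\delta]$. With $\ell_j$ formed from $\hat U_j$, we have $\ell_j(F(j))=\hat r_j^\circ-\hat r_j$. Proposition A.5 and minimality yield
$$n\sum_u|c_u-c_u^\circ|^2\le4\sum_{j=1}^{n-1}\omega_j|\hat r_j^\circ-\hat r_j|^2\le16\sum_{j=1}^{n-1}\omega_j|\hat r_j^\circ|^2 .$$
Thus
$$\Delta\sum_u\big|\Gamma^\top c_u-\bar\sigma[J+u]\big|^2=\mathcal O_p(\Delta^{2\gamma}).$$

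*Step 5: conclusion.* Regard $\sigma$ as the operator $x\mapsto\sigma\cdot x$. The last bound and (13) give $\tilde\Phi\Gamma=\sigma+\mathcal O_p(\Delta^\gamma)$. Hence $\mathcal E_n=\tilde\Phi\Phi^*$ has norm $\mathcal O_p(1)$.

We have $\Phi^*\Theta=\Gamma$ and $\Phi^*\sigma=\Gamma+\mathcal O(\Delta^\gamma)$. So both $\mathcal E_n\Theta$ and $\mathcal E_n\sigma$ equal $\sigma+\mathcal O_p(\Delta^\gamma)$. The bound for $[X,X]_1=\sigma[Z,Z]_1\sigma^*$ now follows from (12). All constants depend on the curves only through $\gamma$ and $K$, which gives the uniformity. ∎

### B.3. Proof of Proposition 3.5

Let $\mu=\Delta\lfloor M/(m\Delta)\rfloor$ and $\psi(u)=\cos2\pi u-\cos4\pi u$. Put
$$\sigma_a^0=\mu^{-1/2}\,\mathbb I_{[(a-1)\mu,a\mu)},\qquad\eta(x)=\Delta^\gamma\psi'(x/\Delta)\,\mathbb I_{[d\mu,m\mu)}(x).$$
Both models have $f_0=0$ and $\sigma_a^\pm=\sigma_a^0$ for $a\ge2$. Their first loadings are
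$$\sigma_1^\pm=(1+\|\eta\|^2)^{-1/2}(\sigma^0_1\pm\eta).$$
We have $\|\mathcal S(u)\eta-\eta\|\le C\Delta^\gamma\min(1,u/\Delta)$ and $\|\mathcal S(u)\sigma_a^0-\sigma^0_a\|\le C\min(1,u^{1/2})$. So Assumptions 2.1 and 2.3 hold with $K$ independent of $n$.

Let $\Sigma^\pm(x)=\int_0^x\sigma^\pm$. Then
$$-\log P_t(x)=\int_0^t\big(\Sigma^\pm(x+t-s)-\Sigma^\pm(t-s)\big)\cdot dW_s+\frac12\int_0^t\big(|\Sigma^\pm(x+u)|^2-|\Sigma^\pm(u)|^2\big)du .$$
The grid prices are Gaussian. Their means and covariances are linear combinations of the numbers
$$\int_0^\Delta\Sigma^\pm(j\Delta+u)\cdot\Sigma^\pm(l\Delta+u)\,du .$$
On each cell, $\int_0^x\sigma^0_1$ is affine and $\int_0^x\eta$ is a multiple of $\psi(x/\Delta)$. Since $\int_0^1\psi(u)du=\int_0^1u\psi(u)du=0$, the terms that depend on the sign vanish. The two laws therefore agree.

The two kernels differ in $L^2([0,M]^2)$ by $2\sqrt2\,\|\eta\|/(1+\|\eta\|^2)\ge c\Delta^\gamma$. ∎

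## References

[1] S. A. Avdonin and S. A. Ivanov. *Families of Exponentials.* Cambridge University Press, 1995.

[2] F. E. Benth, D. Schroers and A. E. D. Veraart. A feasible central limit theorem for realised covariation of SPDEs in the context of functional data. *Ann. Appl. Probab.* 34, 2024.

[3] N. Boullé, D. Halikias, S. E. Otto and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[5] J. H. E. Christensen, J. A. Lopez and P. L. Mussche. Extrapolating long-maturity bond yields for financial risk measurement. Federal Reserve Bank of San Francisco Working Paper 2018-09.

[6] W. Craig and B. Simon. Log Hölder continuity of the integrated density of states for stochastic Jacobi matrices. *Comm. Math. Phys.* 90, 1983.

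[7] E. Eberlein and S. Raible. Term structure models driven by general Lévy processes. *Math. Finance* 9, 1999.

[8] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.

[9] D. Heath, R. Jarrow and A. Morton. Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation. *Econometrica* 60, 1992.

[10] J. Jacod and P. Protter. *Discretization of Processes.* Springer, 2012.

[11] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.

[12] A. Onatski and V. Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091, 2024.

[13] G. E. Pfander. Measurement of time-varying multiple-input multiple-output channels. arXiv:0705.1914, 2007.

[14] D. Schroers. Dynamically consistent analysis of realized covariations in term structure models. arXiv:2406.19412, 2024.

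[15] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note on persistency of excitation. *Systems Control Lett.* 54, 2005.
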